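# The Cost of Generalized Insertions for Quantum Codes with Disjoint Error Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized insertion replaces a quantum state by an arbitrary extension of it. Nakamura, Sato, and Nozaki showed that every code for $s+t$ deletions corrects $s$ deletions and $t$ generalized insertions, where correction means disjointness of error spheres rather than existence of a recovery channel. We ask how much the insertions actually cost in this sense. When all states supported on a subspace of $n$ qudits are codewords, we prove that the largest number of logical qudits is exactly $n-s-1$ for all $1\le t<n-s$ and every local dimension. This number does not depend on $t$, whereas a code for $s+t$ deletions carries at most $n-s-t$ qudits. For $t=0$ and $s\ge 2+2\log_2 n$, the number is $n-s$. When only pure states are codewords, a constant number of redundant qubits suffices for all $t<n-s$, provided that $s\le n/2-2\log_2 n-C$ for an absolute constant $C$.

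## I. Introduction

In classical coding theory, an insertion is exactly as expensive as a deletion. By Levenshtein's theorem [1], the size of the largest code for $s$ deletions and $t$ insertions depends only on $s+t$.

In quantum coding theory, the same holds when a recovery channel is required. Shibayama and Ouyang [2] proved this for separable insertions, Bulled and Ouyang [3] treated permutation-invariant codes, and Nakamura, Sato, and Nozaki [4] covered all insertions that are quantum channels. By the quantum Singleton bound [5], such codes, including those in [6]–[8], carry at most $n-2(s+t)$ logical qudits.

The paper [4] also studies *generalized insertions*, whose new qudits may be correlated with the old ones in any way. For these errors it adopts the classical definition of correction: distinct codewords must have disjoint error spheres. The received density matrix then determines the codeword, although a recovery channel need not exist. We use this definition throughout.

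It is shown in [4] that a code for $s+t$ deletions corrects $s$ deletions and $t$ generalized insertions, and that a two-element code violates the converse. This leaves open whether the failure of the converse affects the size of the best codes. To our knowledge, this question has not been considered.

We show that the effect is almost as large as possible. Consider subspaces of $n$ qudits of dimension $l$, and let $s+t<n$.

1. Suppose that all states supported on the subspace are codewords. For every $t\ge1$, the optimal number of logical qudits is exactly $n-s-1$ (Theorem 1). One code is optimal for all these $t$ at once.
2. In the same setting, the optimal number for $t=0$ is $n-s$ if $s\ge2+2\log_l n$ (Theorem 2). In this range, the first insertion costs one qudit and the next $n-s-2$ insertions cost none.
3. Suppose that only pure states are codewords. If $s\le n/2-2\log_2 n-C$, then a constant fraction of the whole space is a code for all $t<n-s$ (Theorem 4). For a fraction $\delta\ge1/2$ of deletions and any smaller fraction than $1-\delta$ of insertions, the optimal rate is $2(1-\delta)$ up to an error of $4/\log_2 l$ (Corollary 1).

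For comparison, any code obtained from the sufficient condition in [4] has at most $n-s-t$ logical qudits in the first setting, and at most $2(n-s-t)$ in the second.

Several ingredients come from earlier work. Carlen, Lebowitz, and Lieb [9] used supports spanned by product vectors to find separable two-qubit states with no common extension. Chen et al. [10] used such supports to force a unique extension. Our first construction makes this mechanism work for a subspace of nearly maximal dimension and for all error positions simultaneously.

Our second construction is a random subspace, in the spirit of the fidelity-preserving identification codes of Hayden and Winter [11]. Injectivity of one fixed channel on pure states is studied in phase retrieval [12]–[14], from which we borrow two dimension arguments. The additional difficulty here is that an insertion may depend on the codeword and may involve most of the received qudits.

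Section II fixes notation and recalls standard tools. Section III relates error spheres to a marginal problem and gives upper bounds. Sections IV and V treat codes for all states and codes for pure states, respectively. Section VI lists the remaining problems.

## II. Preliminary

This section defines the errors and the quantities to be determined.

### A. Notations

Fix $l\ge2$ and let $[n]=\{1,\dots,n\}$. For $A\subset[n]$, let $\mathcal H_A=(\mathbb C^l)^{\otimes|A|}$ be the space of the qudits in $A$, listed in increasing order. Put $\mathcal H=\mathcal H_{[n]}$.

The marginal of an operator $\rho$ on $A$ is denoted by $\rho_A$. A unit vector $\psi$ is identified with the state $\psi\psi^\dagger$, and $\psi_A$ means $(\psi\psi^\dagger)_A$. For a subspace $\mathcal C$, let $S(\mathcal C)$ be the set of density matrices supported on $\mathcal C$, and let $S_1(\mathcal C)$ be the set of pure ones. The operator, trace, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$.

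### B. Deletion and Generalized Insertion Errors

We always write $m=n-s$.

**Definition 1** ([4]). For $\rho\in S(\mathcal H)$, the *error sphere* $\mathcal B_{s,t}(\rho)$ is the set of states $\sigma$ of $m+t$ qudits such that $\sigma_Q=\rho_M$ for some $m$-subsets $Q\subset[m+t]$ and $M\subset[n]$. A set of states *corrects $(s,t)$-errors* if its elements have pairwise disjoint error spheres.

In the notation of [4], the sphere is $\mathcal I^{\mathrm G,t}\circ\mathcal D^s(\rho)$. It contains the outcomes of $s$ deletions and $t$ generalized insertions performed in any order [4, Theorem 9]. Correcting $(s,0)$-errors is equivalent to having minimum quantum insdel distance at least $2s+1$ [4, Theorem 12].

**Definition 2.** Let $K_l(n,s,t)$ be the largest dimension of a subspace $\mathcal C\subset\mathcal H$ such that $S(\mathcal C)$ corrects $(s,t)$-errors. The optimal number of logical qudits is
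$$k_l(n,s,t)=\lfloor\log_lK_l(n,s,t)\rfloor .$$
Define $K_l^{\rm pure}(n,s,t)$ in the same way with $S_1(\mathcal C)$ in place of $S(\mathcal C)$.

### C. Standard Facts

We use the following facts on states and channels [15].

- **(F1)** If a bipartite state has its first marginal supported on $U$, then it is supported on the tensor product of $U$ with the second space.
- **(F2)** Two purifications of a state differ by an isometry from the smaller purifying space to the larger one. The same holds for two Stinespring isometries of a channel.
- **(F3)** The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is at least $1-\frac12\|\rho-\sigma\|_1$ and does not decrease under partial trace. It is the largest modulus of the inner product of a fixed purification of $\rho$ with a purification of $\sigma$, if the purifying space is at least as large as the system.

Section V also uses two probabilistic facts; see [16, Theorem 4.1.1] and [17].

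- **(F4)** A $d\times d$ matrix $\Gamma$ with centered, jointly Gaussian entries satisfies
$$\mathbb E\|\Gamma\|\le\sqrt{2v\ln(2d)},\qquad v=\max\{\|\mathbb E\Gamma\Gamma^\dagger\|,\|\mathbb E\Gamma^\dagger\Gamma\|\}.$$
A $d_1\times d_2$ matrix of independent standard complex Gaussians has expected norm at most $\sqrt2(\sqrt{d_1}+\sqrt{d_2})$.
- **(F5)** A $2$-Lipschitz function of a uniform unit vector in $\mathbb C^N$ exceeds its mean by more than $\varepsilon$ with probability at most $2\exp(-c_0\varepsilon^2N)$, where $c_0>0$ is absolute. The unit sphere of $\mathbb C^K$ has a $\frac14$-net with at most $9^{2K}$ points.

## III. Intersections of Error Spheres

This section describes when two spheres meet and derives upper bounds.

### A. Overlaps

**Definition 3.** An *overlap of size $m$* is a tuple $\pi=(A,B;A',B')$ of subsets of $[n]$ such that
$$A\cap B=A'\cap B'=\emptyset,\qquad |B|=|B'|\ge1,\qquad |A\cup B|=|A'\cup B'|=m.$$
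Put $\mathcal K_\pi=\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_{A'}$. These are three separate tensor factors, even when $A'$ meets $A\cup B$. The middle factor is identified with $\mathcal H_{B'}$ through the increasing bijection $B\to B'$.

States $\rho,\rho'\in S(\mathcal H)$ are *$\pi$-compatible* if some $\omega\in S(\mathcal K_\pi)$ satisfies
$$\operatorname{Tr}_3\omega=\rho_{A\cup B},\qquad \operatorname{Tr}_1\omega=\rho'_{A'\cup B'}.\tag{1}$$
Here $\operatorname{Tr}_j$ traces out the $j$th factor, and the qudits on the right-hand sides are regrouped accordingly.

**Lemma 1.** If $t<m$, then $\mathcal B_{s,t}(\rho)$ meets $\mathcal B_{s,t}(\rho')$ iff $\rho,\rho'$ are $\pi$-compatible for an overlap of size $m$ with $|A|\le t$. If $t\ge m$, then any two spheres meet.

*Proof.* Let $t<m$, and suppose that $\sigma_Q=\rho_M$ and $\sigma_{Q'}=\rho'_{M'}$. Then $|Q\cap Q'|\ge m-t\ge1$. Let $B$ and $B'$ be the images of $Q\cap Q'$ under the increasing bijections $Q\to M$ and $Q'\to M'$. With $A=M\setminus B$ and $A'=M'\setminus B'$, the state $\omega=\sigma_{Q\cup Q'}$ satisfies (1).

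Conversely, given $\omega$, list its middle qudits in order. Place the qudits of the first factor among them as $A$ is placed among $B$. Place those of the third factor as $A'$ is placed among $B'$. Appending $t-|A|$ arbitrary qudits gives a state in both spheres.

If $t\ge m$, then $\rho_{[m]}\otimes\rho'_{[m]}$ followed by $t-m$ arbitrary qudits lies in both spheres. ∎

Thus $s+t<n$ is necessary for a code with more than one codeword.

### B. Upper Bounds

**Lemma 2.** Let $t<m$. Then $K_l(n,s,t)\le l^m$, and the inequality is strict if $t\ge1$. Moreover, $K^{\rm pure}_l(n,s,t)\le l^{2m}$.

*Proof.* Let $S(\mathcal C)$ correct $(s,t)$-errors, and let $|M|=m$. Consider the map $Z\mapsto Z_M$ on Hermitian operators supported on $\mathcal C$. An element of its kernel is traceless, so it is a multiple of a difference of two codewords. Hence the map is injective, and $(\dim\mathcal C)^2\le l^{2m}$.

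Suppose that $t\ge1$ and $\dim\mathcal C=l^m$. By Lemma 1, we may take $t=1$. If $s=0$, then $\mathcal C=\mathcal H$. This is impossible because $|0^n1\rangle$ lies in the spheres of both $|0^n\rangle$ and $|0^{n-1}1\rangle$.

Let $s\ge1$, and let $\bar\rho$ be the maximally mixed state on $\mathcal C$. Each map $Z\mapsto Z_M$ is now a trace-preserving linear bijection. Hence every state close enough to $\bar\rho_M$ is the marginal on $M$ of a codeword. For $j=0,1$, put
$$\omega_j=(1-\varepsilon)\bar\rho_{[m+1]}+\varepsilon|0^mj\rangle\langle0^mj| .$$
The two states have the same marginal on $[m]$. For small $\varepsilon>0$, this marginal comes from a codeword $\rho$. Their marginals on $\{2,\dots,m+1\}$ differ, and come from codewords $\rho^{(0)}\ne\rho^{(1)}$. Since $\omega_j$ lies in the spheres of $\rho$ and $\rho^{(j)}$, we get $\rho^{(0)}=\rho=\rho^{(1)}$, a contradiction.

Finally, for a pure-state code of dimension $K$, the map $\psi\mapsto\psi_M$ is a continuous injection of $\mathbb{CP}^{K-1}$ into a real affine space of dimension $l^{2m}-1$. Invariance of domain gives $2K-2\le l^{2m}-1$ (cf. [13]). ∎

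## IV. Codes for All States of a Subspace

This section determines $k_l(n,s,t)$ for all $t\ge1$. The following example shows the mechanism.

**Example 1.** Let $\mathcal C=\operatorname{span}\{|0\rangle^{\otimes n},|+\rangle^{\otimes n}\}$, $s=n-2$, and $t=1$. Deletions only multiply the off-diagonal coefficients of a codeword by $\langle0|+\rangle^s\neq0$. Hence a two-qubit marginal determines the codeword.

If $|B|=1$, then (F1) forces a state $\omega$ in (1) to be supported on $\operatorname{span}\{|000\rangle,|{+}{+}{+}\rangle\}$. Such a state is symmetric, so its two marginals agree. Therefore $S(\mathcal C)$ corrects $(n-2,1)$-errors.

### A. Generic Product Vectors

Symmetric subspaces are too small for our purpose, so we let the factors depend on the position. Put
$$h=\lfloor l/2\rfloor,\qquad L=h\,l^{m-1}.$$
Given vectors $u_{x,i}\in\mathbb R^l$ for $x\in[L]$ and $i\in[n]$, define
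$$u_{x,M}=\bigotimes_{i\in M}u_{x,i},\qquad U_M=\operatorname{span}_{\mathbb C}\{u_{x,M}:x\in[L]\}.$$
For an overlap $\pi$, define
$$W_\pi=(U_{A\cup B}\otimes\mathcal H_{A'})\cap(\mathcal H_A\otimes U_{A'\cup B'})\subset\mathcal K_\pi .$$

**Lemma 3.** Let $1\le m\le n$. Almost every choice of the vectors $u_{x,i}$ has the following properties.

- (a) For every $m$-subset $M$, the $L$ vectors $u_{x,M}$ are linearly independent.
- (b) $u_{y,i}^\dagger u_{x,i}\ne0$ for all $x,y,i$.
- (c) Let $\pi$ be an overlap of size $m$. If $B\ne B'$, then $W_\pi=0$. If $B=B'$, then $W_\pi$ has the basis $w_x=u_{x,A}\otimes u_{x,B}\otimes u_{x,A'}$, $x\in[L]$.

*Proof.* Properties (a) and (b) fail only on the zero sets of finitely many nonzero polynomials. For (a), distinct computational basis vectors show that a suitable minor is a nonzero polynomial.

For (c), fix $\pi$ and put $M=A\cup B$ and $M'=A'\cup B'$. Consider the linear map $\Theta:\mathcal H_{A'}^{\,L}\oplus\mathcal H_A^{\,L}\to\mathcal K_\pi$ given by
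$$\Theta(v,v')=\sum_x u_{x,A}\otimes u_{x,B}\otimes v_x-\sum_x v'_x\otimes u_{x,B'}\otimes u_{x,A'} .$$
Whenever (a) holds for $M$ and $M'$, we have $\dim\ker\Theta=\dim W_\pi$. If also $B=B'$, then $W_\pi$ contains the $L$ independent vectors $w_x$.

It therefore remains to show that, almost surely, $\dim\ker\Theta\le L$ when $B=B'$, and $\ker\Theta=0$ when $B\ne B'$. Each condition says that some minor of $\Theta$ of a prescribed order is nonzero. Hence it suffices to exhibit one choice of vectors that satisfies (a) for $M,M'$ and has the required $\dim W_\pi$. This choice may depend on $\pi$, since there are finitely many overlaps.

*Case 1: $B=B'$.* For $\alpha\in\mathbb Z_l^A$, choose $h$-dimensional subspaces $V_\alpha\subset\mathbb C^l$ with real bases and pairwise trivial intersections. For example, take the graphs of distinct real multiples of the identity in $\mathbb C^h\oplus\mathbb C^h$. Put $\tilde V_\alpha=V_\alpha\otimes(\mathbb C^l)^{\otimes(|B|-1)}$.

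Fix a bijection $A\to A'$ that is the identity on $A\cap A'$, and let $\alpha'$ be the word obtained by transporting $\alpha$ along it. For each $\alpha$, take $h\,l^{|B|-1}$ indices $x$. Set $u_{x,A}=|\alpha\rangle$ and $u_{x,A'}=|\alpha'\rangle$ for these indices, and let $u_{x,B}$ run through a product basis of $\tilde V_\alpha$.

These assignments are consistent because $B$ is disjoint from $A\cup A'$. They use $L$ indices and satisfy (a) for $M,M'$. Moreover,
$$W_\pi=\bigoplus_{\alpha,\beta}|\alpha\rangle\otimes(\tilde V_\alpha\cap\tilde V_\beta)\otimes|\beta'\rangle .$$
Only the terms with $\alpha=\beta$ are nonzero, so $\dim W_\pi=L$.

*Case 2: $B\ne B'$.* Let $\theta:B\to B'$ be the increasing bijection, and choose $p\in B$ with $\theta(p)\ne p$. The sequence $p,\theta(p),\theta^2(p),\dots$, continued as long as it is defined, is strictly monotone. Color $\theta(p),\theta^2(p),\dots$ red, and color all other positions blue. Then $p$ is blue and $\theta(p)$ is red. Since $\theta$ is injective, $i$ and $\theta(i)$ have the same color for every other $i\in B$.

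Write $\mathbb C^l=V\oplus V^\perp$ with $V=\mathbb C^2\otimes\mathbb C^h$. Using the Pauli matrices, put
$$O_i=\begin{cases}(\sigma_z\otimes I)\oplus I&(i\text{ blue}),\\ (\sigma_x\otimes I)\oplus I&(i\text{ red}).\end{cases}$$
Each $O_i$ has a real orthonormal eigenbasis $v_{i,0},\dots,v_{i,l-1}$ such that $O_iv_{i,j}=(-1)^jv_{i,j}$ and the first $2h$ vectors span $V$.

Use as indices the words $x\in\{0,\dots,l-1\}^M$ with $x_p<2h$ and even digit sum. There are exactly $L$ of them. Extend each word to $M'\setminus M$ by copying its digits along a fixed bijection from $M\setminus M'$, and extend it arbitrarily elsewhere. The restrictions to $M'$ are then also distinct and have even digit sum. Set $u_{x,i}=v_{i,x_i}$. Then (a) holds for $M,M'$.

Write $O_A=\bigotimes_{i\in A}O_i$, and similarly for other sets. Every $w\in W_\pi$ is fixed by both
$$O_A\otimes O_B\otimes I\qquad\text{and}\qquad I\otimes O_{B'}\otimes O_{A'} .$$
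It also lies in the invariant subspace where the middle qudit corresponding to $p$ belongs to $V$. On this subspace, the two operators anticommute at that qudit and commute at all the others. Hence $w=-w$, and $W_\pi=0$. ∎

### B. Optimal Number of Logical Qudits

The properties in Lemma 3 are invariant under rescaling, so we take all $u_{x,i}$ to be unit vectors from now on.

**Theorem 1.** For all $l\ge2$ and $0\le s<n$, there is a subspace $\mathcal C$ of dimension $\lfloor l/2\rfloor\,l^{n-s-1}$ such that $S(\mathcal C)$ corrects $(s,t)$-errors for every $t<n-s$. Consequently, for $1\le t<n-s$,
$$\lfloor l/2\rfloor\,l^{n-s-1}\le K_l(n,s,t)<l^{n-s},\qquad k_l(n,s,t)=n-s-1 .$$

*Proof.* Take vectors as in Lemma 3, write $u_x=u_{x,[n]}$, and let $\mathcal C=U_{[n]}$. By (a), $\dim\mathcal C=L$. Suppose that the codewords
$$\rho=\sum_{x,y}c_{xy}u_xu_y^\dagger,\qquad \rho'=\sum_{x,y}c'_{xy}u_xu_y^\dagger$$
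satisfy (1) for an overlap of size $m$. Their marginals are supported on $U_{A\cup B}$ and $U_{A'\cup B'}$, so $\omega$ is supported on $W_\pi$ by (F1). By (c), we have $B=B'$ and $\omega=\sum_{x,y}\omega_{xy}w_xw_y^\dagger$.

Fix $x,y$, and put $\lambda(P)=\prod_{i\in P}u_{y,i}^\dagger u_{x,i}$ for $P\subset[n]$. By (a), we may compare coefficients in (1). This gives
$$\omega_{xy}\lambda(A')=c_{xy}\,\lambda\big([n]\setminus(A\cup B)\big),\qquad
\omega_{xy}\lambda(A)=c'_{xy}\,\lambda\big([n]\setminus(A'\cup B)\big).$$
Multiplying the first equation by $\lambda(A)$ and the second by $\lambda(A')$ yields
$$c_{xy}\,\lambda([n]\setminus B)=c'_{xy}\,\lambda([n]\setminus B).$$
By (b), $c_{xy}=c'_{xy}$. Hence $\rho=\rho'$, and Lemma 1 gives the first assertion. The rest follows from Lemma 2. ∎

**Remark 1.** For $s=0$ and $n\ge3$, this code corrects $n-1$ generalized insertions. By Lemma 2, it is too large to correct two deletions.

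### C. Deletions Only and Insertions Only

Theorem 1 and Lemma 2 give $k_l(n,s,0)\in\{n-s-1,n-s\}$. The next theorem decides between these values unless $s$ is small. In its range, the Singleton-type bound of Lemma 2 for the quantum insdel distance is attained.

**Theorem 2.** Let $s<n$. If there is a classical code in $\mathbb Z_l^n$ with $l^{n-s}$ words and Hamming distance at least $3$, then $K_l(n,s,0)=l^{n-s}$. In particular, this holds if $s\ge2+2\log_ln$, or if $l=2$ and $2^s>n$.

*Proof.* Let $\mathcal C_0$ be the span of the classical codewords, with projector $\Pi$. Let $\Sigma_i$ act as $|j\rangle\mapsto|j+1\bmod l\rangle$ on the $i$th qudit. The distance condition gives
$$\Pi\Sigma_i\Pi=0,\qquad \Pi(\Sigma_j^\dagger\Sigma_i+\Sigma_i\Sigma_j)\Pi=\mu\,\delta_{ij}\Pi,$$
where $\mu=2$ if $l=2$ and $\mu=1$ otherwise. Put $G=I+\varepsilon\sum_j j\,\Sigma_j$. As $\varepsilon\to0$,
$$\Pi G^\dagger G\Pi=\Pi+O(\varepsilon^2),\qquad \Pi G^\dagger\Sigma_jG\Pi=\mu\varepsilon j\,\Pi+O(\varepsilon^2).$$
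Hence, for a small fixed $\varepsilon>0$, the $l^m$-dimensional subspace $\mathcal C=G\mathcal C_0$ satisfies
$$|\operatorname{tr}(\rho\Sigma_j)-\mu\varepsilon j|<\varepsilon/2\qquad(\rho\in S(\mathcal C),\ j\in[n]).\tag{2}$$
By compactness, (2) persists under small perturbations of $\mathcal C$.

Write $\mathcal C$ as the range of an $l^n\times l^m$ matrix $J$. For an $m$-subset $M$, the determinant of the map $Z\mapsto(JZJ^\dagger)_M$ is a polynomial in the real and imaginary parts of $J$. It is nonzero when $J$ places its input on $M$ and $|0\rangle$ elsewhere. After a small perturbation of $J$, we may therefore assume that (2) holds and that every map $\rho\mapsto\rho_M$ is injective on $S(\mathcal C)$.

Suppose that $\rho_M=\rho'_{M'}$ for two codewords. By (2), one-qudit marginals at different positions are different. Hence $M=M'$, and then $\rho=\rho'$. Lemma 2 gives the matching upper bound.

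The greedy construction gives a classical code of distance $3$ with at least $l^n/(nl)^2$ words. This proves the first special case. Shortened Hamming codes give the second. ∎

For insertions only and even $l$, the dimension in Theorem 1 is itself asymptotically optimal.

**Theorem 3.** For $1\le t<n$,
$$K_l(n,0,t)\le\frac{l^n}{2}\Big(1+\frac1{n+1}+l^{-(n+1)/2}\Big).$$
Thus $K_l(n,0,t)=\big(\tfrac12+O(1/n)\big)l^n$ for even $l$, uniformly in $t$.

*Proof.* Let $S(\mathcal C)$ correct $(0,1)$-errors, and put $W=(\mathcal C\otimes\mathbb C^l)\cap(\mathbb C^l\otimes\mathcal C)$. Then
$$\dim W\ge2l\dim\mathcal C-l^{n+1}.$$
Deleting the first or the last qudit of $\omega\in S(W)$ gives two codewords whose spheres contain $\omega$. These codewords are equal, so the two deletions define the same channel on $W$. By (F2), $W$ is fixed pointwise by a unitary $Z$ that is a cyclic shift of the $n+1$ qudits followed by a one-qudit unitary.

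The operator $Z^j$ is a shift by $j$ positions followed by one-qudit unitaries. Its trace factors over the cycles of the shift. Hence $|\operatorname{tr}Z^j|\le l^{\gcd(j,n+1)}\le l^{(n+1)/2}$ for $0<|j|\le n$. It follows that
$$\dim W\le\Big\|\frac1{n+1}\sum_{j=0}^nZ^j\Big\|_2^2\le\frac{l^{n+1}}{n+1}+l^{(n+1)/2}.$$
Combining the two bounds on $\dim W$ proves the inequality. Theorem 1 gives the lower bound $l^n/2$ for even $l$. ∎

## V. Codes for Pure States

The distance computations for subspace codes in [4] take only pure states as codewords. This section shows that such codes can be much larger than those of Section IV.

### A. Random Subspaces

For an overlap $\pi$, put $E=[n]\setminus(A\cup B)$ and $E'=[n]\setminus(A'\cup B')$. Write
$$a=l^{|A|},\qquad b=l^{|B|},\qquad e=l^{|E|},\qquad N=l^n=abe .$$
Let $\mathcal G$ be any finite-dimensional Hilbert space. Linear maps $X:\mathcal H_E\to\mathcal H_{A'}\otimes\mathcal G$ and $Y:\mathcal H_{E'}\to\mathcal H_A\otimes\mathcal G$ induce maps
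$$\hat X=I_{A\cup B}\otimes X,\qquad\hat Y=I_{A'\cup B'}\otimes Y$$
from $\mathcal H$ to $\mathcal K_\pi\otimes\mathcal G$. Let $\mathcal T_\pi$ be the set of all operators $\hat Y^\dagger\hat X$ with $X,Y$ isometries and $\mathcal G$ arbitrary. Its elements have norm at most $1$.

Suppose that unit vectors $\psi,\phi$ are $\pi$-compatible. A purification $\Omega$ of $\omega$, with $\mathcal G$ large enough, purifies both marginals in (1). By (F2), there are isometries $X,Y$ with
$$\hat X\psi=\Omega=\hat Y\phi .\tag{3}$$

Call an overlap, of any size, *$r$-wide* if $|B|\ge r$ and $|E|\le n/2-r$.

**Lemma 4.** For each $\eta\in(0,1)$, there are $\kappa>0$ and an integer $c\ge2$, depending only on $\eta$, with the following property. Put $r=\lceil\log_2n\rceil+c$, and let $\mathcal C$ be a Haar-random subspace of dimension $K\le\kappa N$. With probability at least $1/2$,
$$\Big|\phi^\dagger T\psi-\frac{\operatorname{tr}T}{N}\,\phi^\dagger\psi\Big|\le\eta\tag{4}$$
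for all $r$-wide $\pi$, all $T\in\mathcal T_\pi$, and all unit vectors $\psi,\phi\in\mathcal C$.

*Proof.* Fix an $r$-wide overlap. Its existence implies $n\ge2c$. Define the seminorm
$$p(Z)=\sup_{T\in\mathcal T_\pi}|\operatorname{tr}(TZ)|\le\|Z\|_1 .$$
The function $f(\psi)=p(\psi\psi^\dagger-I/N)$ is $2$-Lipschitz on the unit sphere. We first bound its mean.

Let $g,g'\in\mathcal H$ be independent vectors with independent complex Gaussian entries of variance $1/N$. The conditional expectation of $gg^\dagger-g'g'^\dagger$ given $\psi=g/\|g\|$ is $\psi\psi^\dagger-I/N$. Also, the pair $g_\pm=(g\pm g')/\sqrt2$ has the same law as $(g,g')$, and $gg^\dagger-g'g'^\dagger=g_+g_-^\dagger+g_-g_+^\dagger$. Jensen's inequality gives
$$\mathbb Ef\le2\,\mathbb E\,p(gg'^\dagger).\tag{5}$$

Write the entries of $g$ as $G_\beta(\alpha,\epsilon)$, where $\alpha,\beta,\epsilon$ index the computational bases on $A,B,E$. Similarly, write those of $g'$ as $G'_\beta(\alpha',\epsilon')$, using $A',B',E'$. Define the $ae\times ae$ matrix
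$$\Gamma=\sum_\beta G_\beta\otimes G_\beta'^{\dagger}.$$
For isometries $X=\sum_\nu X_\nu\otimes|\nu\rangle$ and $Y=\sum_\nu Y_\nu\otimes|\nu\rangle$, expansion gives
$$g'^\dagger\hat Y^\dagger\hat Xg=\sum_\nu\sum_{\alpha,\epsilon',\epsilon,\alpha'}\overline{Y_\nu(\alpha,\epsilon')}\;\Gamma_{(\alpha,\epsilon'),(\epsilon,\alpha')}\;X_\nu(\alpha',\epsilon).$$
Since $\sum_\nu\|X_\nu\|_2^2=\sum_\nu\|Y_\nu\|_2^2=e$, the Cauchy–Schwarz inequality yields
$$p(gg'^\dagger)\le e\|\Gamma\|.\tag{6}$$

Conditionally on $g$, the matrix $\Gamma$ is centered Gaussian, with
$$\mathbb E_{g'}\Gamma\Gamma^\dagger=\frac aN\sum_\beta G_\beta G_\beta^\dagger\otimes I,\qquad
\mathbb E_{g'}\Gamma^\dagger\Gamma=\frac eN\sum_\beta G_\beta^\dagger G_\beta\otimes I .$$
The norms of the two sums are the squared norms of $g$ reshaped as an $a\times be$ matrix and as an $ab\times e$ matrix. Both parts of (F4), together with $2ae\le N$, give
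$$\mathbb E\|\Gamma\|\le\frac{2\sqrt{\ln N}}N\big(a+e+2\sqrt N\big).$$
Wideness means that $1/b\le l^{-r}$ and $e/\sqrt N\le l^{-r}$. Hence (5) and (6) imply
$$\mathbb Ef\le4\sqrt{\ln N}\Big(\frac1b+\frac{e^2}N+\frac{2e}{\sqrt N}\Big)\le16\,l^{-r}\sqrt{n\ln l}\le2^{5-c}.$$
Choose $c$ so that $2^{5-c}\le\eta/8$.

Next, let $J:\mathbb C^K\to\mathcal H$ be a Haar-random isometry with range $\mathcal C$, and fix a net as in (F5). There are at most $9^n$ overlaps. Therefore $f(Jx)\le\eta/4$ for all wide overlaps and all net points $x$, except with probability at most
$$2\cdot9^{n+2K}\exp(-c_0\eta^2N/64).$$
Since $N\ge2^n$ and $n\ge2c$, this is at most $1/2$ for small $\kappa$ and large $c$.

On the good event, put $q(Z)=p(JZJ^\dagger-\operatorname{tr}(Z)I/N)$ and $\Delta=\sup_{\|x\|=1}q(xx^\dagger)$. If $x'$ is a net point within $1/4$ of $x$, then $xx^\dagger-x'x'^\dagger=\lambda(vv^\dagger-ww^\dagger)$ for unit vectors $v,w$ and $0\le\lambda\le1/4$. Hence $\Delta\le\eta/4+\Delta/2$, so $\Delta\le\eta/2$. By polarization, $q(xy^\dagger)\le2\Delta\le\eta$ for all unit vectors $x,y$. This is (4). ∎

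### B. Constant Redundancy

Inequality (4) does not separate codewords that are very close to each other, and it does not apply when $B$ is small. We handle the first problem by a dimension count of the kind used in [12], and the second by monogamy of entanglement.

**Theorem 4.** There are absolute constants $c$ and $\kappa_0>0$ with the following property. If $l\ge2$ and
$$n-2s\ge4(\lceil\log_2n\rceil+c),$$
then there is a subspace $\mathcal C$ of dimension at least $\kappa_0l^n$ such that $S_1(\mathcal C)$ corrects $(s,t)$-errors for every $t<n-s$.

*Proof.* Apply Lemma 4 with $\eta=1/20$. We may assume that $\kappa\le1/4$ and, by increasing $c$, that $\kappa N\ge1$. Let $K=\lfloor\kappa N\rfloor\ge\kappa N/2$. Every overlap of size $m$ has $|E|=s\le n/2-2r$.

*Step 1: Choice of the code.* Fix an overlap of size $m$, and put $d=\lfloor2e/a\rfloor$. Call a linearly independent pair $(\psi,\phi)$ *exceptional* if there are linear maps $X_0,Y_0$, with $\mathcal G=\mathbb C^d$, such that
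$$\hat X_0\psi=\hat Y_0\phi,\qquad\operatorname{rank}X_0\ge4e/5 .$$
The pair $(X_0,Y_0)$ has $2ade\le4e^2$ entries. For each such pair, $\operatorname{rank}\hat X_0\ge4N/5$, so the solutions $(\psi,\phi)$ form a space of dimension at most $6N/5$. Thus the exceptional pairs form a constructible set of complex dimension at most
$$6N/5+4e^2<3N/2\le2(N-K),$$
where we used $e^2\le l^{-4r}N$.

The subspaces containing a given independent pair have codimension $2(N-K)$ in the Grassmannian. Hence those containing some exceptional pair lie in a proper subvariety, which has measure zero. We may therefore fix $\mathcal C$ that satisfies (4) and contains no exceptional pair for any overlap of size $m$.

Suppose that distinct pure codewords $\psi,\phi$ are $\pi$-compatible for an overlap of size $m$, and take $X,Y$ as in (3). By Lemma 1, it suffices to derive a contradiction.

*Step 2: The case $|B|\ge r$.* Here $\pi$ is $r$-wide. The operator $T=\hat Y^\dagger\hat X$ satisfies $\phi^\dagger T\psi=1$, so (4) gives $|\operatorname{tr}T|\ge(1-\eta)N$. Hence
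$$\|T\|_2^2\ge|\operatorname{tr}T|^2/N\ge9N/10 .$$

Let $R$ and $R'$ be the marginals of $XX^\dagger$ and $YY^\dagger$ on $\mathcal G$. Both have trace $e$ and lie between $0$ and $aI$. We have
$$\|T\|_2^2=\operatorname{tr}(\hat X\hat X^\dagger\hat Y\hat Y^\dagger)=b\operatorname{tr}(RR'),$$
and therefore $\operatorname{tr}\big(R(aI-R')\big)\le ae/10$.

Let $\Lambda$ be the spectral projector of $R'$ for eigenvalues greater than $a/2$. Its rank is at most $d$. Since $aI-R'\ge\frac a2(I-\Lambda)$, we get $\operatorname{tr}\big(R(I-\Lambda)\big)\le e/5$.

Thus $X_0=(I\otimes\Lambda)X$ is a contraction with $\|X_0\|_2^2=\operatorname{tr}(R\Lambda)\ge4e/5$. Its rank is therefore at least $4e/5$. Put $Y_0=(I\otimes\Lambda)Y$, and embed the range of $\Lambda$ in $\mathbb C^d$. Applying $\Lambda$ to (3) shows that $(\psi,\phi)$ is exceptional, a contradiction.

*Step 3: The case $|B|<r$.* Now $|B\cup E|\le n/2-r$, so the auxiliary overlap $(\emptyset,A;\emptyset,A)$ is $r$-wide. Its set $\mathcal T$ contains every unitary acting on $B\cup E$. Applying (4) to these unitaries, and arguing in the same way with $A'$, we obtain
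$$\Big\|\psi_{B\cup E}-\frac I{be}\Big\|_1\le\eta,\qquad\Big\|\phi_{B'\cup E'}-\frac I{be}\Big\|_1\le\eta .$$

By (3), the state $\phi_{A'\cup B'}=\operatorname{Tr}_1\omega$ arises from $\psi_{B\cup E}$ by a channel acting on $E$ only. The first inequality thus gives
$$\|\phi_{A'\cup B'}-(I/b)\otimes\xi\|_1\le\eta\tag{7}$$
for some state $\xi$ on $\mathcal H_{A'}$.

Since $a\ge be$, the second inequality and (F3) give a unit vector $\tilde\phi\in\mathcal H$ with $\tilde\phi_{B'\cup E'}=I/(be)$ and $|\tilde\phi^\dagger\phi|\ge1-\eta/2$. Complementary marginals of a pure state have the same nonzero spectrum. Hence $P=e\,\tilde\phi_{A'\cup B'}$ is a projector, and its marginal on $A'$ has norm $1/b$. Consequently,
$$\operatorname{tr}(P\phi_{A'\cup B'})\ge|\tilde\phi^\dagger\phi|^2\ge1-\eta,\qquad
\operatorname{tr}\big(P((I/b)\otimes\xi)\big)\le\frac1{b^2}\le\frac14 .$$
This contradicts (7). ∎

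**Remark 2.** If also $n-s-t\ge r$, the separation is quantitative. Any $\sigma\in\mathcal B_{s,t}(\psi)$ and $\sigma'\in\mathcal B_{s,t}(\phi)$ satisfy
$$F(\sigma,\sigma')\le|\phi^\dagger\psi|+\eta .$$
To see this, restrict both states to $Q\cup Q'$ as in Lemma 1. By (F2) and (F3), the fidelity of the restrictions is $|\phi^\dagger T\psi|$ for some $T\in\mathcal T_\pi$ with $\pi$ wide. Now apply (4). Any fixed $\eta\le1/20$ can be used, with constants depending on $\eta$.

### C. Asymptotic Rates

To treat more than $n/2$ deletions, we superpose all placements of a shorter code. The vectors of Lemma 3 label the placements.

**Lemma 5.** Let $t<m$ and $m+t\le n'\le n$. Let $l_1,l_2\ge2$ satisfy $l_1l_2\le l$ and $l_1^{m-1}\ge2^n$. Then
$$K_l^{\rm pure}(n,n-m,t)\ge K_{l_2}^{\rm pure}(n',n'-m,t).$$

*Proof.* Embed $\mathbb C^{l_1}\otimes\mathbb C^{l_2}$ in each qudit, and call the two factors the first and second layers. Take the vectors of Lemma 3 in the first layer. There are at least $2^n$ indices, so we may label distinct indices by the $n'$-subsets $D\subset[n]$.

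Let $\mathcal C'$ attain the right-hand side. For $\psi\in\mathcal C'$, let $\psi^D$ be the second-layer vector with $\psi$ on $D$ and $|0\rangle$ elsewhere. The linear map
$$J\psi=\sum_Du_{D,[n]}\otimes\psi^D$$
is injective by Lemma 3(a). We show that its range is a code.

Suppose that unit vectors $J\psi$ and $J\phi$ satisfy (1) for an overlap of size $m$ with $|A|\le t$. By (F1), each qudit of $\omega$ is supported on $\mathbb C^{l_1}\otimes\mathbb C^{l_2}$, and the first layer of $\omega$ is supported on $W_\pi$. Hence $B=B'$ and
$$\omega=\sum_{x,y}w_xw_y^\dagger\otimes\omega_{xy},$$
where the $\omega_{xy}$ are second-layer operators. Since the $w_x$ are independent, each $\omega_{xx}$ is positive semidefinite.

Choose $D\supset A\cup B\cup A'$, which is possible because $m+t\le n'$. Comparing the coefficients with index $(D,D)$ in (1) gives
$$\operatorname{Tr}_3\omega_{DD}=(\psi^D)_{A\cup B},\qquad\operatorname{Tr}_1\omega_{DD}=(\phi^D)_{A'\cup B}.$$
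Taking traces shows that $\|\psi\|=\|\phi\|$. After normalization, $\psi$ and $\phi$ are compatible for an overlap inside $D$. By Lemma 1, they define the same state. ∎

**Corollary 1.** Fix $l\ge2$ and $\delta,\gamma\ge0$ with $\delta+\gamma<1$. Put $s=\lfloor\delta n\rfloor$ and $t=\lfloor\gamma n\rfloor$, and define
$$R_n=\tfrac1n\log_lK_l(n,s,t),\qquad R_n^{\rm pure}=\tfrac1n\log_lK_l^{\rm pure}(n,s,t).$$
Then $R_n\to1-\delta$. If $\delta<1/2$, then $R_n^{\rm pure}\to1$. If $\delta\ge1/2$, then
$$2(1-\delta)-\frac4{\log_2l}\le\liminf_{n\to\infty}R_n^{\rm pure}\le\limsup_{n\to\infty}R_n^{\rm pure}\le2(1-\delta).$$

*Proof.* Theorems 1 and 4 and Lemma 2 give everything except the last lower bound. For that bound, put $j=\lfloor1/(1-\delta)\rfloor+1$. Since $\delta\ge1/2$, we have $2(1-\delta)(j+1)\le4$. The bound is therefore trivial if $l<2^{j+1}$.

Otherwise, take $l_1=2^j$, $l_2=\lfloor l/l_1\rfloor\ge l/2^{j+1}$, and $n'=2m-4(\lceil\log_2n\rceil+c)$. For large $n$, the hypotheses of Lemma 5 hold, and Theorem 4 applies to length $n'$ with $n'-m$ deletions. Hence $K_l^{\rm pure}(n,s,t)\ge\kappa_0l_2^{n'}$, and
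$$\liminf_{n\to\infty}R_n^{\rm pure}\ge2(1-\delta)\Big(1-\frac{j+1}{\log_2l}\Big)\ge2(1-\delta)-\frac4{\log_2l}.$$
∎

## VI. Conclusion

We determined the cost of generalized insertions when correction is defined by disjoint error spheres. If all states of a subspace are codewords, the optimal number of logical qudits is $n-s-1$ throughout the range $1\le t<n-s$, and no nontrivial code exists for larger $t$. If only pure states are codewords, constant redundancy suffices for all $t<n-s$ when $s\le n/2-2\log_2n-C$. Thus the failure of Levenshtein's equivalence found in [4] changes the optimal rate.

Three problems remain. First, our bounds on the dimension $K_l(n,s,t)$ differ in general by the factor $l/\lfloor l/2\rfloor\le3$. Second, we have not decided between the two possible values of $k_l(n,s,0)$ for small positive $s$. Third, for a fixed local dimension and $\delta\ge1/2$, we do not know whether the optimal pure-state rate depends on $\gamma$.
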